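\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\BR}{\mathbb R}
\newcommand{\BC}{\mathbb C}
\newcommand{\BN}{\mathbb N}
\newcommand{\BQ}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\absB}[1]{\Bigl\lvert#1\Bigr\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\spnewtheorem{algorithm}{Algorithm}{\bfseries}{\upshape}

\begin{document}
\title{Super-Resolution Phase Retrieval of Sparse, Multivariate Signals
  from the Fewest Lines and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
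\titlerunning{Phase Retrieval from the Fewest Lines and Samples}
\institute{}
\maketitle

\begin{abstract}
  A sparse signal on $\BR^D$ consists of $N$ weighted copies of a known
  structure at arbitrary positions. Beinert and Rezaei showed that such a
  signal is determined, up to inevitable ambiguities, by $\mathcal O(DN^2)$
  Fourier intensities on $2D-1$ adaptively chosen lines, and they asked
  whether fewer measurements suffice. In their sampling model, and under
  weaker assumptions, we recover the signal from $\mathcal O(N^2+DN)$
  equispaced samples on $D$ lines. No smaller number of lines is possible.
  We then drop the adaptivity, the bound on the support, and all conditions
  on collisions and coefficients. Every signal that is determined by its
  entire Fourier intensity is already determined by $(D+2)N-D$ generic
  samples on $D+1$ generic lines, and in this setting both numbers are
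  optimal. Finally, we prove that the lines cannot be fixed once and for all:
  even under the assumptions of Beinert and Rezaei, this takes at least a
  constant multiple of $\log N/\log\log N$ lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Detectors in crystallography and optics record the modulus of a Fourier
transform and lose its phase \cite{Mil90}. Many different objects lead to
the same record, so a reconstruction needs prior knowledge. If the object is
a molecule or a group of stars, a natural prior is that it consists of a few
components of known shape.

We therefore study signals of the form
\begin{equation*}
  \sum_{n=1}^N c_n\,\nu(\cdot-T_n),
  \qquad c_n\in\BC\setminus\{0\},\quad T_n\in\BR^D,
\end{equation*}
where $\nu$ is a known measure whose Fourier transform has no zeros. The
positions $T_n$ are not tied to a grid. The aim is to find $c_n$ and $T_n$
from finitely many values of the Fourier intensity on a few lines through the
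origin.

The main theorem of Beinert and Rezaei \cite{BR23} gives the following
guarantee. Assume that, in each of the $D$ coordinates, the differences
$T_n-T_k$ with $n\ne k$ are pairwise distinct, that the moduli $\abs{c_n}$
are pairwise distinct, and that $h\norm{T_n-T_k}<\pi$ for a known $h>0$.
Then $2N(N-1)+2$ samples with spacing $h$ on each Cartesian axis and on each
of $D-1$ adaptively chosen lines determine the signal up to a global phase, a
shift, and the conjugated reflection. For $D=2$, three generic lines may be
used instead. Since the signal has only $(D+2)N$ real parameters, the authors
ask whether fewer measurements are enough.

\paragraph{Methodology and Relation to the Literature}

On the line, quadratically many equispaced intensities suffice by
\cite{BP17,CEG13}. A numerical method for multivariate signals is given in
\cite{BKR19}, and \cite{BA22} works with additional interference
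measurements. Uniqueness from the \emph{entire} intensity is studied in
\cite{RS82,RCLV13}. More is known if the phases are measured too. Adaptive
lines were used in \cite{PW13}. Moreover, $D+1$ generic projections determine
a given discrete measure \cite{TFD24}, see also \cite{HSW21}, and Cuyt and
Lee \cite{CL18} recover a $D$-variate exponential sum from $(D+1)N$ samples.

Like \cite{BR23}, we reduce the problem to univariate ones. From \cite{CL18}
we take the idea of finding the coefficients only once and spending about $N$
samples on each further coordinate. Our adaptive scheme does so on lines close
to the first one, where the phaseless equations become locally invertible.
Our non-adaptive scheme combines the factorization approach of Rosenblatt and
Seymour \cite{RS82} with a dimension argument due to Sontag \cite{Son02}; see
also the finite witness theorem \cite{AGA23}. The latter argument alone shows
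that $\mathcal O(DN)$ generic points of $\BR^D$ determine the intensity, but
it puts every sample on a line of its own. We show that all samples but one
can be placed on $D$ lines at no extra cost.

\paragraph{Contribution}

We prove two recovery guarantees, which are compared with \cite{BR23} in
Table~\ref{tab:comp}. Theorem~\ref{thm:adaptive}(a) keeps the model of
\cite{BR23}: it is deterministic, adaptive, equispaced, and constructive. It
needs $D$ lines and an assumption on a single coordinate.
Theorem~\ref{thm:generic} is non-adaptive and covers every
\emph{identifiable} signal, i.e.\ every signal that is determined by its
entire intensity among the signals with at most $N$ components. No sampling
scheme can cover more signals.

Both guarantees come with lower bounds. The number of lines is optimal in
Theorem~\ref{thm:adaptive} and in Theorem~\ref{thm:generic}(b). The number
$(D+2)N-D$ of samples is optimal in Theorem~\ref{thm:generic}(b), and
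adaptivity or a support bound can save at most one sample.
Theorem~\ref{thm:fixed} shows that adaptive or generic lines cannot be
replaced by any fixed, finite family of lines. All results concern exact data.

\begin{table}[t]
  \centering\footnotesize
  \caption{Recovery guarantees, where $M=2N(N-1)+1$. All rows except the last
    assume a known bound on the diameter of the support. The samples are
    equispaced in \cite{BR23} and in the rows marked (a).}
  \label{tab:comp}
  \begin{tabular}{@{}l@{\quad}p{3.7cm}@{\quad}c@{\ \ }c@{\ \ }c@{}}
    \toprule
    & signal & adaptive & lines & samples\\
    \midrule
    \cite{BR23} & no collisions on any axis,\newline all moduli distinct
    & yes & $2D-1$ & $(2D-1)M+1$\\
    Thm~\ref{thm:adaptive}(a) & no collisions on one axis,\newline
    two outer moduli distinct
    & yes & $D$ & $M+1+(D-1)(N-1)$\\
    Thm~\ref{thm:adaptive}(b) & as in (a) & yes & $D$ & $(D+2)N-D$\\
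    Thm~\ref{thm:generic}(a) & identifiable & no & $D+1$ & $DM+2$\\
    Thm~\ref{thm:generic}(b) & identifiable & no & $D+1$ & $(D+2)N-D$\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{Outline}

The tools are collected in \S~\ref{sec:prelim}. In \S~\ref{sec:problem}, we
fix the notion of recovery and describe the signals that share one intensity.
The univariate facts follow in \S~\ref{sec:line}, and the multivariate
guarantees in \S~\ref{sec:space}. The lower bounds are proved in
\S~\ref{sec:lower}, and \S~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $N\ge2$ and $M\coloneqq2N(N-1)+1$. All sampling lines pass
through the origin. The phrase ``almost every'' refers to the Lebesgue measure
or, for unit vectors, to the surface measure.

\subsection{Point Measures and Their Fourier Transform}

A \emph{point measure} is a finite sum $\mu=\sum_n c_n\delta_{T_n}$ with
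$c_n\in\BC$ and $T_n\in\BR^D$. The points of its support are its
\emph{atoms}, and $\diam\mu$ is the Euclidean diameter of the support. The
Fourier transform, the conjugated reflection, and the projection to
$\theta\in\BR^D$ are
\begin{equation*}
  \hat\mu(\omega)\coloneqq\sum_n c_n\e^{-\I\ip{\omega}{T_n}},\qquad
  \tilde\mu\coloneqq\sum_n\bar c_n\delta_{-T_n},\qquad
  \mu^\theta\coloneqq\sum_n c_n\delta_{\ip{\theta}{T_n}}.
\end{equation*}
The \emph{autocorrelation} $\mu*\tilde\mu$ has the Fourier transform
$\abs{\hat\mu}^2$, and $\mu^\theta$ has the Fourier transform
$s\mapsto\hat\mu(s\theta)$.

Every finitely generated subgroup $\Gamma\subset\BR^D$ is free abelian. Under
convolution, the point measures supported in $\Gamma$ thus form a ring
$\BC[\Gamma]$ of Laurent polynomials in finitely many variables. This is a
unique factorization domain with the units $a\delta_x$, where $a\ne0$ and
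$x\in\Gamma$. In particular, the convolution of two non-zero point measures
is non-zero.

\subsection{Prony's Method}

Prony's method computes the parameters of an exponential sum from equispaced
values. For our uniqueness statements, we only need the underlying
observation.

\begin{lemma}[Equispaced Samples]
  \label{lem:prony}
  Let $\sigma$ be a point measure on $(-\pi/h,\pi/h)$ with at most $M$ atoms.
  If $\hat\sigma(hm)=0$ for $m=0,\dots,M-1$, then $\sigma=0$.
\end{lemma}

\begin{proof}
  The weights of $\sigma$ solve a homogeneous Vandermonde system with the
  pairwise distinct nodes $\e^{-\I h\tau}$, $\tau\in\supp\sigma$. \qed
\end{proof}

\subsection{Generic Samples}

The next lemma is a variant of the principle in \cite{Son02,AGA23}. We mainly
need the borderline case with as many samples as unknowns.

\begin{lemma}[Generic Samples]
  \label{lem:sard}
  Let $F\colon\BR^p\times\BR\to\BR$ be real-analytic, and let $q\ge p\ge1$.
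  For almost every $s\in\BR^q$, the set
  \begin{equation*}
    \{x\in\BR^p: F(x,\cdot)\not\equiv0,\ F(x,s_1)=\dots=F(x,s_q)=0\}
  \end{equation*}
  is countable if $q=p$, and empty if $q>p$.
\end{lemma}

\begin{proof}
  Let $\partial$ denote the derivative in the last variable. For
  $j\in\BN_0^q$, put
  \begin{equation*}
    Z_j\coloneqq\{(x,s):\partial^{j_m}F(x,s_m)=0\ne\partial^{j_m+1}F(x,s_m)
    \text{ for }m=1,\dots,q\}.
  \end{equation*}
  The Jacobian of the $q$ equations with respect to $s$ is diagonal and
  invertible on $Z_j$, so $Z_j$ is empty or a smooth manifold of dimension
  $p$. By Sard's theorem, almost every $s$ is a regular value of all
  projections $Z_j\to\BR^q$, $(x,s)\mapsto s$. The fibres over such an $s$ are
  discrete if $q=p$ and empty if $q>p$. The zeros of a non-zero analytic
  function have finite order, so every $x$ in the stated set satisfies
  $(x,s)\in Z_j$ for some $j$. \qed
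\end{proof}

\section{The Phase Retrieval Problem}
\label{sec:problem}

The signal from the introduction equals $\nu*\mu$ with
\begin{equation}
  \label{eq:signal}
  \mu=\sum_{n=1}^N c_n\delta_{T_n},\qquad
  c_n\ne0,\quad T_n\text{ pairwise distinct}.
\end{equation}
Its Fourier intensity is $\abs{\hat\nu}\abs{\hat\mu}$. Since $\hat\nu$ is
known and has no zeros, we divide by $\abs{\hat\nu}$ and from now on regard
$\mu$ as the signal. Let $\cS_N$ be the set of all point measures with at
most $N$ atoms, and let
\begin{equation*}
  \cS_N^h\coloneqq\{\mu\in\cS_N: h\diam\mu<\pi\}.
\end{equation*}
As in \cite{BR23}, the number $N$ is known. The measures
$a\,\delta_x*\mu$ and $a\,\delta_x*\tilde\mu$ with $\abs a=1$ and
$x\in\BR^D$ have the same intensity as $\mu$. These are the inevitable
ambiguities, and we call these measures \emph{equivalent} to $\mu$. A set of
samples \emph{determines $\mu$ in} $\cS_N$ (or in $\cS_N^h$) if every member
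of this class with the same samples is equivalent to $\mu$.

\begin{definition}[Minimal and Identifiable Signals]
  Two point measures are \emph{homometric} if their Fourier intensities agree
  on $\BR^D$. The signal \eqref{eq:signal} is
  \begin{itemize}[nosep]
  \item \emph{minimal} if no homometric point measure has fewer than $N$ atoms,
  \item \emph{identifiable} if every homometric measure in $\cS_N$ is
    equivalent to it,
  \item \emph{collision-free} if the $N(N-1)$ differences $T_n-T_k$ with
    $n\ne k$ are distinct.
  \end{itemize}
\end{definition}

Identifiable signals are clearly minimal. Collision-free signals are minimal
as well. Indeed, their autocorrelation has $N(N-1)+1$ atoms, so every
homometric measure in $\cS_N$ has exactly $N$ atoms and is collision-free.

After a shift and a change of the global phase, each member of $\cS_N$ has
the form $\mu[c,T]\coloneqq\sum_{n=1}^Nc_n\delta_{T_n}$ with $(c,T)$ in the
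real vector space
\begin{equation*}
  \cX_D\coloneqq\{(c,T)\in\BC^N\times(\BR^D)^N: c_1\in\BR,\ T_1=0\},
  \qquad \dim\cX_D=(D+2)N-D-1.
\end{equation*}
Here zero coefficients and repeated positions are allowed. Only finitely many
points of $\cX_D$ represent measures equivalent to a given signal
\eqref{eq:signal}. We write $T^\theta\coloneqq(\ip{\theta}{T_n})_{n=1}^N$ and
\begin{equation*}
  \cH(\mu)\coloneqq\{(c,T)\in\cX_D:\mu[c,T]\text{ is homometric to }\mu\}.
\end{equation*}
Finally, $V(\mu)$ denotes the rational span of the differences $T_n-T_k$,
which is a countable set. The following lemma is in the spirit of \cite{RS82}.

\begin{lemma}[Homometric Measures]
  \label{lem:homometric}
  Let $\mu$ be of the form \eqref{eq:signal}. Every homometric point measure
  $\mu'$ with $0\in\supp\mu'$ is supported in $V(\mu)$. If $\mu$ is minimal,
  then $\cH(\mu)$ is countable.
\end{lemma}

\begin{proof}
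  We may assume $T_1=0$. For a $\BQ$-linear map $\ell\colon\BR^D\to\BR$ and a
  point measure $\rho\ne0$, let
  $w(\rho)\coloneqq\max\ell(\supp\rho)-\min\ell(\supp\rho)$. The parts of two
  point measures on which $\ell$ is maximal have a non-zero convolution, and so
  do the parts on which $\ell$ is minimal. Hence $w$ is additive under
  convolution, and $\mu*\tilde\mu=\mu'*\tilde\mu'$ gives $w(\mu)=w(\mu')$. If
  $\mu'$ had an atom $x\notin V(\mu)$, we could choose $\ell$ with
  $\ell(V(\mu))=\{0\}$ and $\ell(x)=1$. This would give
  $w(\mu)=0$ and $w(\mu')\ge1$.

  Let $\Gamma$ be the group generated by $\supp\mu$. By the first part, $\mu'$
  lies in $\BC[q^{-1}\Gamma]$ for some $q\in\BN$, where it divides
  $\mu*\tilde\mu$. For each $q$, there are finitely many divisors up to the
  units $a\delta_x$, and there are countably many shifts $x$. The modulus of
  $a$ is fixed by the intensity. If we require $\mu'(\{0\})\in\BR\setminus\{0\}$,
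  then $a$ is fixed up to its sign. Thus only countably many such $\mu'$
  exist.

  If $\mu$ is minimal and $(c',T')\in\cH(\mu)$, then all $c'_n$ are non-zero
  and all $T'_n$ are distinct. So $(c',T')$ is one of the finitely many
  enumerations of one of these measures $\mu'$. \qed
\end{proof}

We call $\theta\in\BR^D$ \emph{separating} for $\mu$ if $\ip{\theta}{x}\ne0$
for all $x\in V(\mu)\setminus\{0\}$. This excludes countably many
hyperplanes, so almost every $\theta$ is separating. In such a direction, the
projection creates no new ambiguities.

\begin{lemma}[Separating Directions]
  \label{lem:separating}
  Let $\mu$ be of the form \eqref{eq:signal}, and let $\theta$ be separating.
  Then $\mu^\theta$ has $N$ atoms. It is minimal, identifiable, or
  collision-free if and only if $\mu$ has the respective property. If $\mu$ is
  minimal, then
  \begin{equation}
    \label{eq:lift}
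    \cH(\mu^\theta)=\{(c,T^\theta):(c,T)\in\cH(\mu)\}.
  \end{equation}
\end{lemma}

\begin{proof}
  Assume $T_1=0$. The map $x\mapsto\ip{\theta}{x}$ is a group isomorphism from
  $V(\mu)$ onto $V(\mu^\theta)$. Therefore $\rho\mapsto\rho^\theta$ is a
  bijection between the point measures on these two groups. It preserves the
  weights and the number of atoms, and it commutes with convolution and
  conjugated reflection. So collisions, homometry, and equivalence are
  preserved in both directions. By Lemma~\ref{lem:homometric}, every point
  measure homometric to $\mu$ or to $\mu^\theta$ is supported in the
  respective group once one of its atoms is shifted to the origin. All claims
  follow. \qed
\end{proof}

\begin{example}
  \label{ex:crystal}
  Identifiable signals may have many collisions and equal coefficients. Let
  $\mu$ have the weight one at each point of $\{0,\dots,K-1\}^D$, $K\ge2$. In
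  $\BC[q^{-1}\mathbb Z^D]$, all prime factors of $\mu$ have the form
  $\delta_{e_d/q}-\zeta\delta_0$ with $\abs\zeta=1$, where $e_1,\dots,e_D$ is
  the standard basis. Each of them equals its conjugated reflection up to a
  unit. Hence $\mu'*\tilde\mu'=\mu*\tilde\mu$ forces $\mu'$ and $\mu$ to have
  the same prime factors with the same multiplicities. By
  Lemma~\ref{lem:homometric}, $\mu$ is identifiable.
\end{example}

\section{Sparse Phase Retrieval on the Line}
\label{sec:line}

In this section, $D=1$ unless stated otherwise. Its two theorems are not new;
we record them in the form needed later. The first concerns the step from the
samples to the entire intensity.

\begin{theorem}[Recovery of the Intensity]
  \label{thm:line}
  \begin{enumerate}[(a),nosep]
  \item If the intensities of $\mu,\mu'\in\cS_N^h$ agree at $hm$ for
    $m=0,\dots,M$, then $\mu$ and $\mu'$ are homometric.
  \item Let $\mu\in\cS_N$. For almost every $s\in\BR^{3N-1}$, each
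    $\mu'\in\cS_N$ with the same intensity at $s_1,\dots,s_{3N-1}$ is
    homometric to $\mu$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For (a), apply Lemma~\ref{lem:prony} to $\mu*\tilde\mu-\mu'*\tilde\mu'$. For
  (b), apply Lemma~\ref{lem:sard} on the $(3N-2)$-dimensional space $\cX_1$ to
  $F((c,t),s)\coloneqq\abs{\sum_nc_n\e^{-\I st_n}}^2-\abs{\hat\mu(s)}^2$. \qed
\end{proof}

\begin{example}
  \label{ex:quadratic}
  The quadratic order in (a) is necessary. Let $N=2K$, $h=\pi/K^2$,
  $\alpha=\sum_{j=0}^{K-1}\delta_{jK+1/2}$, and
  $\beta=\sum_{j=0}^{K-1}\delta_{-j}$. Then $\alpha\pm\beta\in\cS_N^h$, and
  \begin{equation*}
    \abs{\hat\alpha(s)+\hat\beta(s)}^2-\abs{\hat\alpha(s)-\hat\beta(s)}^2
    =4\sum_{\ell=0}^{K^2-1}\cos\bigl((\ell+\tfrac12)s\bigr)
    =\frac{2\sin(K^2s)}{\sin(s/2)}.
  \end{equation*}
  After multiplication by the density $\e^{-\I hx}$, the two measures have the
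  same intensity at $hm$ for $m=0,\dots,N^2/2-2$, but they are not homometric.
\end{example}

The step from the intensity to the signal is due to Beinert and Plonka. We
repeat their argument to make clear that it needs no assumption on the
competing measure.

\begin{theorem}[Identifiability, {\cite[Thm~3.1]{BP17}}]
  \label{thm:BP}
  A collision-free signal \eqref{eq:signal} with $T_1<\dots<T_N$ and
  $\abs{c_1}\ne\abs{c_N}$ is identifiable.
\end{theorem}

\begin{proof}
  Let $\mu'\in\cS_N$ be homometric to $\mu$. Then $\mu'$ has $N$ atoms and is
  collision-free. For both measures, each weight of the autocorrelation
  outside the origin is thus a single product of two coefficients. For $N=2$,
  the values $T_2-T_1$, $c_2\bar c_1$, and $\abs{c_1}^2+\abs{c_2}^2$ give the
  claim.

  Let $N\ge3$. Passing to equivalent measures, we may assume that the leftmost
  atoms are at $0$, and that the second largest difference is attained with
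  this atom in both measures. Then $0$, $T_{N-1}$, $T_N$ are common atoms. The
  three pairwise products fix their weights up to a global phase, which we
  remove.

  Suppose that $\mu$ and $\mu'$ agree on a set $A\supset\{0,T_N\}$ of fewer
  than $N$ common atoms. Let $\tau$ be the largest atom of the autocorrelation
  outside $A-A$. By maximality, each measure has an atom outside $A$ at $\tau$
  or at $T_N-\tau$. If the two positions coincide, then so do the weights,
  because their products with $\bar c_1$ agree, and we enlarge $A$. Otherwise,
  one measure has a weight $a$ at $\tau$ and the other a weight $b$ at
  $T_N-\tau$. The autocorrelation at $\tau$ and $T_N-\tau$ yields
  $\abs{ac_1}=\abs{bc_N}$ and $\abs{ac_N}=\abs{bc_1}$, contrary to
  $\abs{c_1}\ne\abs{c_N}$. \qed
\end{proof}

Together with Prony's method, this argument computes $\mu\in\cS_N^h$ from the
samples in Theorem~\ref{thm:line}(a), see \cite{BP17} and
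\cite[\S~4]{BR23}.

\begin{remark}
  \label{rem:identifiable}
  By Lemma~\ref{lem:separating} and Theorem~\ref{thm:BP}, every collision-free
  signal on $\BR^D$ with distinct moduli is identifiable. This includes all
  signals covered by \cite{BR23}. According to Bekir and Golomb \cite{BG07},
  see also \cite[Thm~4.8]{XX26}, a collision-free set of $N\ne6$ reals is
  determined by its differences up to shift and reflection. For $N\ne6$, this
  removes the condition on the moduli, cf.\ \cite{RCLV13}. None of our proofs
  uses this result.
\end{remark}

\section{Sparse Phase Retrieval on the Real Space}
\label{sec:space}

From now on, $D\ge2$. We begin with adaptive sampling. Once the projection to
the first axis is known, the bound on the diameter tells us approximately
where the atoms are projected in any nearby direction. It then remains to
solve $N-1$ equations for $N-1$ small corrections. In particular, there is no
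need to match atoms or to resolve reflections between different lines.

\begin{theorem}[Phase Retrieval from $D$ Adaptive Lines]
  \label{thm:adaptive}
  Let $\mu\in\cS_N^h$. Assume that $\mu^{e_1}$ has $N$ atoms, is
  collision-free, and is identifiable. The last condition holds, for instance,
  if the two outermost coefficients of $\mu^{e_1}$ have different moduli. Let
  $S\subset\BR$ be
  \begin{enumerate}[(a),nosep]
  \item the set $\{hm:m=0,\dots,M\}$, or
  \item almost any set of $3N-1$ points.
  \end{enumerate}
  Then there are $\eta,\varepsilon>0$, which depend only on $N$, $h$, and the
  samples $\abs{\hat\mu(se_1)}$, $s\in S$, such that these samples together
  with
  \begin{equation}
    \label{eq:adaptive}
    \abs{\hat\mu(m\eta\,(e_1+\varepsilon e_d))},
    \qquad m=1,\dots,N-1,\quad d=2,\dots,D,
  \end{equation}
  determine $\mu$ in $\cS_N^h$.
\end{theorem}

\begin{proof}
  \emph{The first line.}
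  Let $\mu'\in\cS_N^h$ have the same samples on the first axis as $\mu$. By
  Theorem~\ref{thm:line} and identifiability, the projection of $\mu'$ to
  $e_1$ is equivalent to $\mu^{e_1}$. So the samples determine this
  equivalence class, and we fix a representative $(c,t)\in\cX_1$. Every
  inevitable ambiguity on the line is induced by one on $\BR^D$. Moreover, the
  atoms of $\mu'$ correspond one-to-one to the $N$ atoms of its projection.
  Hence each such $\mu'$, including $\mu$ itself, is equivalent to a measure
  \begin{equation}
    \label{eq:normal}
    \mu[c,T]\quad\text{with}\quad
    T_1=0,\quad T^{e_1}=t,\quad \norm{T^{e_d}}_\infty<\pi/h
    \quad(d=2,\dots,D).
  \end{equation}

  \emph{The step size.}
  We identify $\{u\in\BR^N:u_1=0\}$ with $\BR^{N-1}$ and consider
  \begin{equation*}
    E(u,s)\coloneqq\sum_{n,k=1}^Nc_n\bar c_k\,\e^{-\I s(u_n-u_k)},
    \qquad
    \varphi_n(s)\coloneqq\frac{\partial E}{\partial u_n}(t,s),
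    \quad n=2,\dots,N.
  \end{equation*}
  For $v\in\BR^N$ with $v_1=0$, we have
  \begin{equation*}
    \sum_{n=2}^Nv_n\varphi_n(s)
    =-\I s\sum_{n\ne k}c_n\bar c_k\,(v_n-v_k)\,\e^{-\I s(t_n-t_k)}.
  \end{equation*}
  The frequencies on the right are distinct, so this function vanishes
  identically only for $v=0$. Thus the real-analytic functions $\varphi_n$ are
  linearly independent. Their span has a basis $g_1,\dots,g_{N-1}$ with
  $g_i(s)=s^{j_i}(1+\mathcal O(s))$ and $j_1<\dots<j_{N-1}$. For $\eta\to0$,
  \begin{equation*}
    \det\bigl(g_i(m\eta)\bigr)_{m,i=1}^{N-1}
    =\eta^{j_1+\dots+j_{N-1}}
    \Bigl(\det\bigl(m^{j_i}\bigr)_{m,i=1}^{N-1}+\mathcal O(\eta)\Bigr).
  \end{equation*}
  The determinant on the right is non-zero because, by Descartes' rule of
  signs, a non-zero polynomial with at most $N-1$ terms has at most $N-2$
  positive roots. By analyticity, the matrix
  \begin{equation}
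    \label{eq:J}
    J\coloneqq\bigl(\varphi_n(m\eta)\bigr)_{m=1,\dots,N-1;\ n=2,\dots,N}
  \end{equation}
  is therefore invertible for all but finitely many $\eta\in(0,h]$. We fix such
  an $\eta$.

  \emph{The directions.}
  The map $\Phi(u)\coloneqq(E(u,m\eta))_{m=1}^{N-1}$ has the Jacobian
  $\Phi'(t)=J$. Differentiating $E$ twice gives, in the maximum norm and the
  induced matrix norm,
  $\norm{\Phi'(u)-J}_\infty\le4(N\eta\norm c_1)^2\norm{u-t}_\infty$. We set
  \begin{equation}
    \label{eq:eps}
    r\coloneqq\frac1{16\,(N\eta\norm c_1)^2\,\norm{J^{-1}}_\infty},
    \qquad \varepsilon\coloneqq\frac{rh}{\pi}.
  \end{equation}
  Let $y_d\in\BR^{N-1}$ contain the squares of the samples \eqref{eq:adaptive}
  on the $d$th line, and let
  \begin{equation}
    \label{eq:G}
    G_d(u)\coloneqq u-J^{-1}(\Phi(u)-y_d).
  \end{equation}
  On the ball $B\coloneqq\{u:\norm{u-t}_\infty\le2r\}$, we have
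  $\norm{G_d'(u)}_\infty\le1/2$. Hence $G_d$ has at most one fixed point in $B$.

  Suppose that a measure \eqref{eq:normal} has the samples
  \eqref{eq:adaptive}. Then the vector $u^{(d)}\coloneqq t+\varepsilon T^{e_d}$
  satisfies $\Phi(u^{(d)})=y_d$ and $\norm{u^{(d)}-t}_\infty<r$. So it is this
  fixed point, and $T^{e_d}$ is determined for $d=2,\dots,D$. \qed
\end{proof}

The ball of radius $r$ around $u^{(d)}$ contains $t$, lies in $B$, and is
mapped into itself by $G_d$. After $j$ iterations in Step~4, the following
method thus returns every coordinate with an error of at most $2^{-j}\pi/h$.

\begin{algorithm}[Phase Retrieval from $D$ Adaptive Lines]
  \newline
  \emph{Input:} $D$, $N$, $h$, and access to $\abs{\hat\mu}$, where
  $\mu\in\cS_N^h$ and $\mu^{e_1}$ is as in Theorem~\ref{thm:BP}.
  \begin{enumerate}[nosep]
  \item Compute $(c,t)\in\cX_1$ from $(\abs{\hat\mu(hm\,e_1)})_{m=0}^M$ by the
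    method of \cite{BP17}.
  \item Take the first $\eta\in\{h,h/2,h/4,\dots\}$ for which \eqref{eq:J} is
    invertible, and define $\varepsilon$ by \eqref{eq:eps}.
  \item Acquire the samples \eqref{eq:adaptive}.
  \item For $d=2,\dots,D$, iterate the map \eqref{eq:G}, starting from $t$, to
    obtain $u^{(d)}$.
  \item Set $T^{e_1}\coloneqq t$ and
    $T^{e_d}\coloneqq(u^{(d)}-t)/\varepsilon$ for $d=2,\dots,D$.
  \end{enumerate}
  \emph{Output:} $c$, $T$.
\end{algorithm}

We now give up the adaptivity and allow collisions. Without a bound on the
diameter, samples on $D$ lines may leave infinitely many candidates. We show
that they leave only countably many, so that one more sample decides between
them. A unit vector $\theta$ is called \emph{admissible} for $\mu$ if
$\mu^\theta$ has $N$ atoms and is minimal. If $\mu$ is minimal, then almost
every $\theta$ is admissible by Lemma~\ref{lem:separating}. Under the
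assumptions of the main theorem of \cite{BR23}, the vectors $e_1,\dots,e_D$ are
admissible.

\begin{theorem}[Phase Retrieval from $D+1$ Generic Lines]
  \label{thm:generic}
  Let $\mu$ be a minimal signal of the form \eqref{eq:signal}, and let
  $\theta_1,\dots,\theta_D$ be a basis of admissible unit vectors, which is
  the case for almost every choice.
  \begin{enumerate}[(a),nosep]
  \item Assume $\mu\in\cS_N^h$. For almost every $\omega\in\BR^D$, each
    $\mu'\in\cS_N^h$ with the same intensity as $\mu$ on
    \begin{equation*}
      \{hm\,\theta_d:m=0,\dots,M,\ d=1,\dots,D\}\cup\{\omega\}
    \end{equation*}
    is homometric to $\mu$.
  \item Put $q_1\coloneqq3N-2$ and $q_2=\dots=q_D\coloneqq N-1$. For almost
    every choice of $s_{d,m}\in\BR$ and $\omega\in\BR^D$, each $\mu'\in\cS_N$
    with the same intensity as $\mu$ at the $(D+2)N-D$ points
    \begin{equation*}
      \{s_{d,m}\,\theta_d:m=1,\dots,q_d,\ d=1,\dots,D\}\cup\{\omega\}
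    \end{equation*}
    is homometric to $\mu$.
  \end{enumerate}
  In particular, if $\mu$ is identifiable, the samples in (a) determine $\mu$
  in $\cS_N^h$, and those in (b) determine $\mu$ in $\cS_N$.
\end{theorem}

\begin{proof}
  Call $(c,T)\in\cX_D$ a \emph{candidate} if $\mu[c,T]$ has the same samples
  as $\mu$ on the lines spanned by $\theta_1,\dots,\theta_D$. Suppose that
  there are only countably many candidates. For each candidate outside
  $\cH(\mu)$, the difference of the two squared intensities is a non-zero
  real-analytic function on $\BR^D$, whose zeros form a null set. Every
  $\omega$ outside the union of these null sets has the asserted property. It
  thus remains to count the candidates. We use that the sets
  $\cH(\mu^{\theta_d})$ are countable by Lemma~\ref{lem:homometric}, and that
  $T$ is determined by $T^{\theta_1},\dots,T^{\theta_D}$.

  In case (a), every candidate with $\mu[c,T]\in\cS_N^h$ satisfies
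  $(c,T^{\theta_d})\in\cH(\mu^{\theta_d})$ for all $d$ by
  Theorem~\ref{thm:line}(a). So there are countably many such candidates,
  which is all that is needed here.

  In case (b), define on $\cX_1\times\BR$ the real-analytic functions
  \begin{equation*}
    F_d((c,t),s)\coloneqq
    \absB{\sum_{n=1}^Nc_n\e^{-\I st_n}}^2-\abs{\hat\mu(s\theta_d)}^2.
  \end{equation*}
  We have $F_d((c,t),\cdot)\equiv0$ exactly for the countably many
  $(c,t)\in\cH(\mu^{\theta_d})$. First, we apply Lemma~\ref{lem:sard} to $F_1$
  with $p=q=3N-2$. For almost every $(s_{1,m})_m$, the pairs
  $(c,T^{\theta_1})$ of all candidates lie in a countable set that depends
  only on $(s_{1,m})_m$. Fix such points, and let $C$ be the countable set of
  coefficient vectors that occur in it.

  Next, for each $c\in C$ and $d\ge2$, we apply Lemma~\ref{lem:sard} to
  $(t,s)\mapsto F_d((c,t),s)$ with $p=q=N-1$. For almost every
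  $(s_{d,m})_m$, and simultaneously for all $c\in C$, only countably many
  vectors $t=T^{\theta_d}$ fit the samples on the $d$th line. Hence there are
  countably many candidates, and almost every $\omega$ works.

  The exceptional null sets were chosen one after another, so we finally check
  measurability. The triples $((c,T),s,\omega)$ for which all samples agree
  form a closed set, and the condition $(c,T)\notin\cH(\mu)$ is open. The
  intersection is $\sigma$-compact, and so is its projection, which is the set
  of all $(s,\omega)$ for which the assertion fails. By Fubini's theorem, this
  is a null set. \qed
\end{proof}

Under the assumptions of \cite{BR23}, part (a) replaces all $D-1$ adaptive
lines by a single random sample. The points in part (b) may be drawn from an
arbitrarily small neighbourhood of the origin, or be arbitrarily small random
perturbations of equispaced points.

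If the diameter is bounded, then $D$ lines suffice for every identifiable
signal, provided that they are close to each other.

\begin{proposition}[Lines in a Narrow Cone]
  \label{prop:cone}
  Let $\mu\in\cS_N^h$ be identifiable with $N$ atoms, and let $\theta_1$ be a
  separating unit vector. There is an $\varepsilon>0$ such that, for every
  basis $\theta_1,\dots,\theta_D$ of separating unit vectors with
  $\norm{\theta_d-\theta_1}<\varepsilon$, the samples
  $\abs{\hat\mu(hm\,\theta_d)}$ with $m=0,\dots,M$ and $d=1,\dots,D$ determine
  $\mu$ in $\cS_N^h$.
\end{proposition}

\begin{proof}
  Since $\mu$ is identifiable, $\cH(\mu)$ is finite. Let $A\subset V(\mu)$ be
  the finite set of all positions that occur in its elements. Choose
  $\varepsilon$ such that $\abs{\ip{\theta_1}{x-y}}>2\pi\varepsilon/h$ for all
  distinct $x,y\in A$. Let $\mu[c,T]\in\cS_N^h$ with $(c,T)\in\cX_D$ have the
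  given samples. By Theorem~\ref{thm:line}(a) and \eqref{eq:lift}, there are
  $(c,U^{(d)})\in\cH(\mu)$ with
  $\ip{\theta_d}{U_n^{(d)}-T_n}=0$ for all $n$ and $d$. Consequently,
  \begin{equation*}
    \abs{\ip{\theta_1}{U_n^{(d)}-U_n^{(1)}}}
    =\abs{\ip{\theta_1-\theta_d}{U_n^{(d)}-T_n}}\le2\pi\varepsilon/h.
  \end{equation*}
  Thus $U^{(d)}=U^{(1)}$ for all $d$. Since the $\theta_d$ form a basis, we
  obtain $T=U^{(1)}$ and $(c,T)\in\cH(\mu)$. \qed
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We call a signal \eqref{eq:signal} \emph{regular} if it satisfies the
assumptions of the main theorem of \cite{BR23}: its moduli $\abs{c_n}$ are
distinct, and every $\mu^{e_d}$ has $N$ atoms and is collision-free. Regular
signals are identifiable by Remark~\ref{rem:identifiable}. They form an open
subset of $\cX_D$ whose complement is a null set. The obstructions below
already occur in this class.

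\begin{proposition}[Number of Lines]
  \label{prop:lines}
  Let $\mu$ be of the form \eqref{eq:signal}.
  \begin{enumerate}[(a),nosep]
  \item If $\mu\in\cS_N^h$, its intensity on fewer than $D$ lines does not
    determine $\mu$ in $\cS_N^h$.
  \item If the coefficients are real with distinct moduli, and if the atoms do
    not lie in an affine hyperplane, then the intensity on $D$ lines does not
    determine $\mu$ in $\cS_N$, however the lines are chosen.
  \end{enumerate}
\end{proposition}

\begin{proof}
  If the lines do not span $\BR^D$, we can move one atom slightly in a
  direction orthogonal to all of them. This leaves $\hat\mu$ unchanged on the
  lines, and only finitely many of the resulting measures are equivalent to
  $\mu$. This proves (a) and reduces (b) to lines spanned by a basis
  $\theta_1,\dots,\theta_D$.

  Define the matrix $R$ by $R^{\mathsf T}\theta_1=-\theta_1$ and
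  $R^{\mathsf T}\theta_d=\theta_d$ for $d\ge2$. The measure
  $\mu'\coloneqq\sum_nc_n\delta_{RT_n}$ has the Fourier transform
  $\hat\mu(R^{\mathsf T}\cdot)$. Since the coefficients are real,
  $\abs{\hat\mu}$ is even, so the two intensities agree on all $D$ lines. If
  $\mu'$ were equivalent to $\mu$, the distinct moduli would force
  $R(T_n-T_1)=\pm(T_n-T_1)$ for all $n$ with a common sign. This means
  $R=\pm I$, which is false for $D\ge2$. \qed
\end{proof}

For orthogonal lines, $R$ is an isometry. In that case, a bound on the
diameter does not help either.

\begin{proposition}[Number of Samples]
  \label{prop:samples}
  Let $P\coloneqq(D+2)N-D-1$.
  \begin{enumerate}[(a),nosep]
  \item Let $U\subset\cX_D$ be a non-empty, open set of regular signals. Every
    deterministic, adaptive scheme with fewer than $P$ samples obtains the same
    data from two inequivalent signals in $U$.
  \item Let $\Omega\subset\BR^D$ have at most $P$ points. For almost every
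    $(c,T)\in\cX_D$, the intensity on $\Omega$ does not determine $\mu[c,T]$ in
    $\cS_N$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (a) We start with the $P$-dimensional manifold $U$ and answer the queries
  one by one. The squared intensity at the queried point is a smooth function
  on the current manifold. It is locally constant or has a regular point. In
  both cases, it is constant on a non-empty submanifold of codimension at most
  one. We answer with this value and pass to the submanifold. In the end, a
  manifold of positive dimension remains, whereas each equivalence class meets
  $U$ in a finite set.

  (b) Let $\Psi\colon\cX_D\to\BR^\Omega$ map the parameters to the squared
  samples. Since $\Psi$ is real-analytic, its Jacobian attains its maximal
  rank on an open set whose complement is a null set. Let $x$ be a regular
  signal in this set. If the rank is less than $P$, the constant rank theorem
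  gives a curve through $x$ on which $\Psi$ is constant, and the claim follows.

  Otherwise, $\Omega$ has $P$ points and $\Psi'(x)$ is invertible. By
  Dirichlet's simultaneous approximation theorem, there are integers
  $k_j\to\infty$ with $\e^{-\I k_j\ip{\omega}{e_1}}\to1$ for all
  $\omega\in\Omega$. Let $\Psi_j$ arise from $\Psi$ by replacing $T_2$ with
  $T_2+k_je_1$. Then $\Psi_j\to\Psi$ and $\Psi_j'\to\Psi'$ uniformly on bounded
  sets. For a sufficiently small closed ball around $x$ and all large $j$, the
  map
  \begin{equation*}
    z\mapsto z-\Psi'(x)^{-1}\bigl(\Psi_j(z)-\Psi(x)\bigr)
  \end{equation*}
  is therefore a contraction of this ball into itself. Its fixed point, with
  the second atom moved by $k_je_1$, is a signal with $N$ atoms and the same
  samples as $x$. The diameters of these signals tend to infinity, so they are
  eventually inequivalent to $x$. \qed
\end{proof}

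It remains to ask whether the exceptional null sets in
Theorem~\ref{thm:generic} can be avoided by a good choice of lines. The usual
obstructions in discrete tomography are convolutions of measures
$\delta_0-\delta_v$, see \cite{MPS08,DWT25}. They have many collisions and
equal moduli, so they say nothing about regular signals. We construct regular
signals whose Fourier transform vanishes on prescribed lines.

\begin{lemma}[Regular Signals with Vanishing Projections]
  \label{lem:ghost}
  Let $k\ge1$, and let $\psi_1,\dots,\psi_k\in\BR^D$ span distinct lines, none
  of which is a Cartesian axis. There is a regular signal $\mu$ with
  $(2k+1)!/2^k$ atoms and real coefficients such that $\mu^{\psi_i}=0$ for
  $i=1,\dots,k$.
\end{lemma}

\begin{proof}
  Let $W$ be the set of all words $w=(w_1,\dots,w_{2k+1})$ that contain the
  letter $0$ once and each of the letters $1,\dots,k$ twice. There are
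  $(2k+1)!/2^k$ such words. Let $a(w)$ be the position of $0$ in $w$. For
  $x=(x_1,\dots,x_{2k+1})$ with $x_a\in\BR^D$, we define
  \begin{equation*}
    T_w\coloneqq\Bigl(\prod_{a\ne a(w)}\ip{\psi_{w_a}}{x_a}\Bigr)\,x_{a(w)}.
  \end{equation*}

  \emph{The positions.}
  Fix $d$ and put $\psi_0\coloneqq e_d$. The $d$th coordinate of $T_w$ is the
  polynomial $f_w(x)\coloneqq\prod_a\ip{\psi_{w_a}}{x_a}$. We claim that the
  polynomials of up to four distinct words are linearly independent.

  Consider a word $u$ and at most three other words. Each of them differs from
  $u$ in at least two positions. At most one word differs from $u$ in exactly
  two prescribed positions, so three distinct words together differ from $u$
  in at least three positions. By Hall's marriage theorem, we can assign
  distinct positions to the other words such that each word differs from $u$
  at its position. If $a$ is assigned to $w$, we choose $x_a$ orthogonal to
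  $\psi_{w_a}$ but not to $\psi_{u_a}$. This is possible because
  $\psi_0,\dots,\psi_k$ are pairwise non-parallel. At the remaining positions,
  we set $x_a\coloneqq\psi_{u_a}$. Then $f_u(x)\ne0$, while the polynomials of
  the other words vanish at $x$. This proves the claim.

  In particular, $f_u-f_v-f_{u'}+f_{v'}$ is a non-zero polynomial whenever
  $u\ne v$ and $(u,v)\ne(u',v')$. We fix an $x$ at which none of these
  finitely many polynomials vanishes, for any $d$. In each coordinate, the
  points $T_w$ are then distinct and have no collisions.

  \emph{The coefficients.}
  Let $\cK$ be the linear space of all $c\in\BR^W$ with
  $\sum_wc_w\delta_{\ip{\psi_i}{T_w}}=0$ for $i=1,\dots,k$. Given words
  $u\ne v$, pick a position $b$ with $u_b\ne v_b$ and $u_b\ne0$. Since the
  letter $u_b$ occurs twice, there is a set $A$ of $k+1$ positions with
  $b\notin A$ on which $u$ shows each of the letters $0,\dots,k$ once. If $w$
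  arises from $u$ by permuting the entries in $A$, let $c_w$ be the sign of
  this permutation. Otherwise, let $c_w\coloneqq0$. Then $c_u=1$ and $c_v=0$.

  Exchanging the letters $0$ and $i$ inside $A$ reverses the sign of $c_w$. It
  does not change $\ip{\psi_i}{T_w}$, which depends only on the word obtained
  from $w$ by replacing $0$ with $i$. Hence the terms cancel in pairs, and
  $c\in\cK$.

  So none of the polynomials $c_u$ and $c_u^2-c_v^2$ with $u\ne v$ vanishes
  identically on $\cK$. For any $c\in\cK$ outside their zero sets,
  $\mu\coloneqq\sum_wc_w\delta_{T_w}$ has all the stated properties. \qed
\end{proof}

\begin{theorem}[Fixed Lines]
  \label{thm:fixed}
  For any $K\ge1$ lines and any $h>0$, there are an $N\le(4K+1)!$ and two
  inequivalent, regular signals in $\cS_N^h$ with $N$ atoms each whose
  intensities agree on these lines and on all Cartesian axes.
\end{theorem}

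\begin{proof}
  Let $R\coloneqq\operatorname{diag}(-1,1,\dots,1)$. We may assume that at
  least one of the given lines is not an axis. Apply Lemma~\ref{lem:ghost} to
  those lines that are not axes and to their images under $R$, so that
  $k\le2K$. After a dilation, the resulting signal
  $\mu=\sum_nc_n\delta_{T_n}$ lies in $\cS_N^h$. The signal
  $\mu'\coloneqq\sum_nc_n\delta_{RT_n}$ is regular too and has the same
  diameter.

  Both Fourier transforms vanish on the given lines other than the axes. On the
  axes, the intensities agree because $Re_d=\pm e_d$ and $\abs{\hat\mu}$ is
  even. If the signals were equivalent, the distinct moduli would give
  $R(T_2-T_1)=\pm(T_2-T_1)$. This is impossible since $D\ge2$ and no
  coordinate of $T_2-T_1$ is zero. \qed
\end{proof}

A family of $K$ lines that serves all regular signals with at most $N$ atoms
must therefore satisfy $(4K+1)!>N$, and hence
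\begin{equation*}
  K\ge\Bigl(\frac14-o(1)\Bigr)\frac{\log N}{\log\log N}
  \qquad(N\to\infty).
\end{equation*}

\section{Conclusion}
\label{sec:conclusion}

The phase retrieval of identifiable, $N$-sparse signals on $\BR^D$ takes $D$
lines if a bound on the diameter is known, and $D+1$ lines otherwise. In the
second case, $(D+2)N-D$ non-adaptive samples are necessary and sufficient.
This answers the question of Beinert and Rezaei about the number of
measurements. Within their adaptive, equispaced model, the number of samples
drops from $\mathcal O(DN^2)$ to $\mathcal O(N^2+DN)$.

Two questions remain open. First, the guarantees with $(D+2)N-D$ samples use
irregularly spaced points and do not come with an efficient algorithm. We do
not know whether $\mathcal O(N)$ equispaced samples on the first line suffice
for every collision-free signal; the signals in Example~\ref{ex:quadratic}
have collisions. Second, we prove no stability under noise. The angle between
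the lines in Theorem~\ref{thm:adaptive} may be very small, and it would be
useful to know how many additional lines and samples a stable reconstruction
requires.

\end{document}
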